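# The Largest Minimum Inter-event Time under Matched Uncertainty: The Constant π/√e for Single-input Systems of High Relative Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how large the guaranteed inter-event time of a robust event-triggered controller can be. The plant is a controllable single-input linear system with a zero-order hold. Its matched uncertainty is time-varying, has size $\rho$, and acts through a loop of relative degree $r$ and high-frequency gain $b$. For all sufficiently large $\rho$, the largest minimum inter-event time compatible with robust exponential stability is $(\pi/\sqrt e)(b\rho)^{-1/r}$, up to a factor $\exp(O(r^{-1}\log 2r))$ with an absolute implied constant. The upper bound covers every causal deterministic control law and triggering rule. The lower bound is attained by a self-triggered controller with memory. For schedules fixed in advance the constant is $\pi/e$. Thus, at the same small minimum inter-event time, event triggering enlarges the tolerable uncertainty by the factor $e^{r/2}$, up to a polynomial in $r$.

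## I. Introduction

A networked controller can update its actuator only so often. An event-triggered design therefore needs a positive lower bound on the time between events. Such bounds are known for the static rule of Tabuada [2] and the dynamic rule of Girard [3]. Tripathy, Kar and Paul [1] extend these rules to uncertain linear systems. For matched uncertainty of any size, they obtain a stabilizing gain and a positive inter-event time, which shrinks as the uncertainty grows. Their analysis leaves open how much of this shrinkage is unavoidable.

Most related results, such as the sampling-period formula of [4], are sufficient conditions for a particular design. Some limits that hold for all controllers are known under periodic sampling. For scalar plants with an unknown nonlinearity of slope $L$, Xue and Guo showed that stabilization with period $h$ is possible if $Lh<\log4$ and impossible if $Lh>7.53$; see [5]. An accuracy limit for the sampled double integrator appears in [6]. Event triggering can beat periodic sampling in variance [7]. In a discrete-time setting, under mild assumptions, it cannot improve both the $\ell_2$ gain and the average rate [8]. These works do not determine the uncertainty that can be tolerated when the update times are free, subject only to a minimum spacing.

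We determine it up to a factor polynomial in the relative degree. The benchmark $\pi/e$ for fixed schedules comes from Jensen's formula, as in the discrete Bode integral [9] and noise shaping [10]. The main new result is the event-triggered constant $\pi/\sqrt e$. Our controller encodes a signal in the switching times of an oscillation, an idea familiar from pulse-width and click modulation [11]. The analysis borrows Ingham's inequality [12] and the comparison of products with displaced zeros from nonharmonic Fourier analysis [13].

*Summary of contribution.* For single-input plants with time-varying matched uncertainty and a small minimum inter-event time, we give:

- an impossibility theorem for all causal triggering rules and control laws with a zero-order hold;
- a controller that matches it up to a polynomial in $r$, with no minimum-phase assumption;
- the exact exponential rate, in $r$, of the advantage over fixed schedules.

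*Organization of paper.* Section II states the problem and the main theorem. Section III proves the upper bound, and Section IV constructs the controller. Section V compares the result with [1], and Section VI concludes. The lemmas are proved in the Appendix.

*Notation.* The letter $C$ denotes absolute constants, and $C_n$ denotes constants depending only on the state dimension $n$. We write $f\lesssim g$ if $f\le(2r)^Cg$. Put $a=1/r$. The operator $D$ is differentiation, and $I^k$ is $k$-fold integration from $-\infty$. For $q\in\{1,2\}$, let

$$\kappa_q=\exp\Big(\frac1{q\pi}\int_0^{q\pi}\log\min(\omega,\pi)\,d\omega\Big)=\pi e^{-1/q}.\tag{1}$$

## II. Preliminaries & problem statement

### A. Preliminaries

*1) System with matched uncertainty.* Consider

$$\dot x=Ax+B\big(u+\phi(t)x\big),\qquad \phi(t)^T\phi(t)\le\rho^2F.\tag{2}$$

Here $x\in\mathbb R^n$, $u\in\mathbb R$, the pair $(A,B)$ is controllable, and $F\ge0$ is nonzero. The row $\phi$ is measurable in time; the uncertainty also varies in the simulations of [1]. Let $r\le n$ be the least positive integer with $FA^{r-1}B\neq0$, and put $b=\|F^{1/2}A^{r-1}B\|$. The signals $d=\phi x$ are exactly the measurable signals with $|d|\le\rho\|F^{1/2}x\|$.

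*2) Controllers.*

**Definition 1.** A controller with minimum inter-event time $h$ generates times $t_0=0$ and $t_{k+1}\in[t_k+h,\infty]$, and holds $u=u_k$ on $[t_k,t_{k+1})$. The value $u_k$ is any function of $x|_{[0,t_k]}$. Whether $t_{k+1}\le t$ depends only on $x|_{[0,t]}$. Every such controller is of *type 2* (event-triggered). It is of *type 1* (time-triggered) if the times depend only on $x(0)$. It is *robustly stabilizing* if $\|x(t)\|\le M_0e^{-\sigma_0t}\|x(0)\|$ for some $M_0,\sigma_0>0$, all $x(0)$ and all admissible $\phi$.

*3) Normal form.* Put $m=n-r$. In controllable canonical coordinates the state is $(\zeta,\dot\zeta,\dots,\zeta^{(n-1)})$, and $F^{1/2}x$ becomes $\sum_{i\le m}v_i\zeta^{(i)}$ with $\|v_m\|=b$. Choose a time unit $h'$ and replace $\zeta(t)$ by $h'^{-n}\zeta(h't)$. Write $x$ for the new state and $y=\zeta^{(m)}$. Then (2) becomes

$$y^{(r)}=u+g,\qquad g=d+\chi^Tx,\qquad |d|\le\gamma\,\nu(x),\qquad\gamma=b\rho h'^r,\tag{3}$$

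where $\nu$ is a seminorm and

$$\|\chi\|\le\epsilon,\qquad\big|\nu(x)-|y|\big|\le\epsilon\|x\|.$$

Here $\epsilon\to0$ as $h'\to0$, independently of $\rho$.

We will sometimes prescribe $d$ and *clip* it to $[-\gamma\nu(x),\gamma\nu(x)]$. Between events the resulting equation is Lipschitz in $x$, so it defines an admissible closed-loop trajectory.

*4) Cauchy transform.* For a real distribution $\mu$ with finite support, put

$$R(z)=\langle\mu,(z-\cdot)^{-1}\rangle,\qquad\hat\mu(\omega)=\langle\mu,e^{-i\omega\,\cdot}\rangle.$$

For entire $f$, the number $\langle\mu,f\rangle$ is the sum of the residues of $fR$. In the upper half-plane, $R(z)=-i\int_0^\infty e^{i\omega z}\hat\mu(\omega)\,d\omega$. Hence, by symmetry,

$$|R(z)|\le\int_0^\infty e^{-\omega|\operatorname{Im}z|}\,|\hat\mu(\omega)|\,d\omega.\tag{4}$$

The following lemma lets us move poles at polynomial cost.

**Lemma 1.** For $1\le k\le N$, let the real numbers $p_k,p_k'$ lie within $10$ of $k/q$. If $z\in\mathbb C$ has distance at least $\sigma\in(0,1]$ from every $p_k'$, then

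$$\prod_{k=1}^N\frac{|z-p_k|}{|z-p_k'|}\le(2N/\sigma)^C.$$

### B. Problem description and statement

**Problem statement:** Find $\rho_q(h)$, the supremum of all $\rho$ for which (2) has a robustly stabilizing controller of type $q$ with minimum inter-event time $h$.

**Theorem 1.** There is an absolute constant $\ell$ with the following property. For every $(A,B,F)$ as in (2) there is $h_0>0$ such that, for $0<h\le h_0$ and $q\in\{1,2\}$,

$$(2r)^{-\ell}\kappa_q^r\ \le\ b\,h^r\rho_q(h)\ \le\ (2r)^{\ell}\kappa_q^r.\tag{5}$$

For the plant $y^{(r)}=u+p(t)y$ with $|p|\le\rho$, this holds for all $h>0$.

The function $\rho_q$ is nonincreasing. For large $\rho$, the supremum of the achievable minimum inter-event times is therefore $\kappa_q(b\rho)^{-1/r}$, within a factor $(2r)^{\pm\ell/r}$.

## III. A limit for every triggering rule

The proof starts at a moment when $|y|$ is nearly as large as it can ever be, and compares two futures that differ by a short pulse. Their inputs differ by a step function with at most $q$ jumps per unit time. Lemma 2 bounds these jumps, and Lemma 3 bounds the pulse that they can absorb.

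**Lemma 2.** Suppose $y^{(r)}=u+g$ on $\mathbb R$, with $|y|\le Me^{at}$ and $|g|\le Ge^{at}$. Let $u$ be a step function with jumps $c_j$ at times $t_j$ spaced at least $1$ apart, and let $e^{-at}u$ be bounded. Then $|c_j|\lesssim(\pi^rM+G)e^{at_j}$.

**Lemma 3.** Let $\mu$ be a real, finitely supported measure on $[0,r^3)$. Suppose it has at most five atoms in $[0,1)$ and at most $q$ in each $[j,j+1)$, $j\ge1$. Suppose also that

$$|\hat\mu(\omega)|\lesssim\Omega(\omega)^r\quad(\omega\ge0),\qquad\Omega(\omega)=\min(\omega,\pi)+2a.$$

If $\tau\in[0,1/2]$ has distance $\gtrsim1$ from all other atoms, then $|\mu(\{\tau\})|\lesssim\kappa_q^r$.

Call a controller *bounded* if, for each $x(0)$, the state is bounded uniformly in time and in the uncertainty. Its input is then also uniformly bounded, as one sees by integrating (3) over the start of each hold. The next estimate takes care of small $r$.

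**Lemma 4.** If $\epsilon$ is small enough in terms of $n$, and (3) has a bounded controller with minimum inter-event time $1$, then $\gamma<(10r)^r$.

**Theorem 2.** If $\epsilon$ is small enough in terms of $n$, and (3) has a bounded controller of type $q$ with minimum inter-event time $1$, then $\gamma\lesssim\kappa_q^r$.

*Proof.* It suffices to treat $\gamma\le\pi^r$. Indeed, for $r$ above an absolute threshold the conclusion then excludes $\gamma=\pi^r$, and hence all larger values. Lemma 4 covers the remaining $r$.

*Step 1: uniform bounds.* Let the system rest until time $-1$, and apply $u=1$, $d=0$ on $[-1,0)$. Start the controller from the resulting $x(0)$. Taking suprema over all times and all admissible trajectories with this past, put

$$M=\sup e^{-at}|y(t)|,\qquad X=\sup e^{-at}\|x(t)\|.$$

Both are finite, and $|g|\le2\pi^r(M+\epsilon X)e^{at}$. Lemma 2 gives $|c_j|\lesssim\pi^r(M+\epsilon X)e^{at_j}$. Summing the jumps yields

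$$|y^{(r)}|\lesssim\pi^r(M+\epsilon X)e^{at}.$$

On a unit interval, apply Markov's inequality to the Taylor polynomial of $y$ of degree $r-1$. Since $\pi^r/(r-1)!$ is bounded, we get

$$|\dot y|\lesssim(M+\epsilon X)e^{at},\qquad|y^{(i)}|\le C_n(M+\epsilon X)e^{at}\quad(i<r).$$

The other coordinates of $x$ are repeated integrals of $y$, so they are at most $a^{-m}Me^{at}$ in modulus. Thus $X\le C_n(M+\epsilon X)$. For small $\epsilon$ this implies $\epsilon X\le a^rM/8$.

*Step 2: two futures.* If $\chi=0$, then $e^{-at}y=e^{-at}(t+1)^r/r!$ increases on $[-1,0]$. For small $\epsilon$, its modulus on that interval is therefore at most $\frac32|y(0)|$, and $M>0$. Hence some trajectory satisfies $|y(t_*)|\ge Me^{at_*}/2$ at a time $t_*\ge0$.

Move the time origin to $t_*$ and measure amplitudes in units of $Me^{at_*}$. Every continuation of this trajectory satisfies

$$|y(0)|\ge\tfrac12,\quad|y|\le e^{at},\quad|\dot y|\lesssim e^{at},\quad\epsilon\|x\|\le\tfrac18a^re^{at},\quad|c_j|\lesssim\pi^re^{at_j}.\tag{6}$$

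So there is $\delta\le1/4$, with $\delta\gtrsim1$, such that $\nu(x)\ge1/5$ on $[0,2\delta]$ in every continuation.

In the first continuation take $d=0$ for $t\ge0$. In the second take

$$d=\tfrac\gamma5\big(1_{[0,\delta)}-1_{[\delta,2\delta)}\big).$$

This is admissible: its clipped version is admissible, and the bound on $\nu$ shows that clipping never occurs.

*Step 3: their difference.* Write $\Delta$ for the difference between the two continuations. The step function

$$v=\Delta u+\Delta d=\Delta y^{(r)}-\chi^T\Delta x$$

vanishes for $t<0$. Put $\mu=e^{-2at}Dv$. Its atoms lie at $0,\delta,2\delta$ and at event times of the two continuations. Each $[j,j+1)$ contains at most $q$ of these event times, because a type 1 controller uses the same times in both. In particular, some $\tau\in\{0,\delta,2\delta\}$ has distance at least $\delta/2$ from all other atoms. There $|\mu(\{\tau\})|\ge\gamma/(5e)$.

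Taking Laplace transforms at $s=2a+i\omega$ and using (6) gives

$$|\hat\mu(\omega)|\le\frac2a|s|^{r+1}+\frac{a^r}{4a}|s|\le\frac3a|s|^{r+1}.$$

Also by (6), the total variation of $\mu$ is $\lesssim\pi^r$. Together these bounds give $|\hat\mu|\lesssim\Omega^r$.

The part of $\mu$ on $[r^3,\infty)$ has variation $\lesssim\pi^re^{-r^2}\le(2a)^r$. Deleting it therefore preserves the bound on $\hat\mu$. Lemma 3 now gives $\gamma\lesssim\kappa_q^r$. ∎

**Remark 1.** Free event times double the frequency band in (1) from $\pi$ to $2\pi$. This alone would suggest the constant $2\pi/e$. The bound on the jumps caps the integrand at $\log\pi$, which lowers the constant to $\pi/\sqrt e$.

## IV. A controller that attains the limit

Assume $r\ge q$ in this section. The controller stores a *plan* $(t_j,c_j)_{j\ge0}$, which represents the input $u=\sum_jc_j1_{[t_j,\infty)}$. Shifting a large jump slightly acts like an impulse. Large jumps thus make the event times a second control input. The next lemma supplies such jumps while keeping $y$ small.

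**Lemma 5 (carrier).** For every $\lambda\in[1/2,1)$ there are numbers $E_j$ with

$$E_{j+1}\ge\lambda E_j,\qquad\lambda^j\le E_j\le C_n\lambda^j,$$

such that the plan $(j,(-1)^jE_j)$, applied from rest with $g=0$, gives

$$\|x(t)\|\le C_n\lambda^t,\qquad|y(t)|\lesssim\pi^{-r}E_{j+1}\quad(j\le t\le j+1).$$

The next lemma cancels a past disturbance exactly. Its responses are those of $\zeta^{(n)}=u+g$.

**Lemma 6 (correction).** There are an integer $J$ and a number $P$, with $1\le J,P\lesssim1$, such that the following holds for every integer $L\ge C_n$. Let $(t_j,c_j)_{j\ge1}$ satisfy $|t_j-j|\le1/10$ for all $j$, and $|c_j|\ge1/4$ for $j\le J$. Let $g$ be supported in $[-2,1/4]$, with $|g|\le G$ and

$$\eta:=P(\pi/\kappa_q)^rG\le1/20.$$

Then the plan can be changed in two stages.

(a) The first changes each $t_j,c_j$ with $j\le J$ by at most $\eta$, and moves no time if $q=1$. Together with $g$, it changes $y$ by at most $\eta\pi^{-r}$, and only on $[-2,J+1]$.

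(b) The second moves no time. It changes at most $C_n$ of the $c_j$, each by at most $C_n/L$. It changes $y$ by at most $C_n/L$, and only on $C_n$ unit intervals. These indices and intervals depend only on $n,r,L$.

There is $T=T(n,L)$ such that only indices $j\le T$ are changed, and the total change of $x$ vanishes outside $[-2,T]$. That change is bounded in terms of $n$ and $L$. The new plan depends on $g$ only through its moments of order less than $n$.

**Theorem 3.** There is $\gamma\gtrsim\kappa_q^r$ such that, if $\epsilon$ is small enough in terms of $n$, system (3) has a robustly stabilizing controller of type $q$ with $|t_k-k|\le1/(20r)$. It reads the state only at event times and fixes $t_{k+1}$ at time $t_k$. If $q=1$, then $t_k=k$.

**Algorithm 1**

1. If $x(0)=0$, keep $u=0$. Otherwise use the homogeneity of (3) to scale amplitudes so that $\|x(0)\|=1/\Gamma$.
2. Initialize the plan with the carrier. Add to $c_0,\dots,c_n$ the jumps of a deadbeat input that takes $x(0)$ to rest at time $n$ when $g=0$. This input and its response have size at most $C_n/\Gamma$.
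3. At each $t_k$, apply the jump $c_k$.
4. If $k\ge1$, compute the first $n$ moments of $g1_{[t_{k-1},t_k)}$ from $x(t_{k-1})$, $x(t_k)$ and $u_{k-1}$. Apply Lemma 6 to this signal and the entries $j>k$, with time origin $k$ and amplitude unit $E_{k+1}$.

*Proof of Theorem 3.* By Lemma 5 there is $P_0\lesssim1$ such that the carrier has $|y|\le P_0\pi^{-r}E_{k+2}$ on $[k-1,k+2]$. Put

$$G=2(P_0+2)\gamma\pi^{-r}.$$

Take $\gamma=(2r)^{-\ell}\kappa_q^r$, with an absolute $\ell$ so large that

$$\eta\le\frac1{20r(J+4)},\qquad\frac{\gamma2^r}{r!}\le\frac14.$$

Next choose $L$ large, $\lambda<1$ with $\lambda^{T+3}\ge1/2$, $\Gamma$ large, and $\epsilon$ small, in this order. These choices can be made in terms of $n$ alone.

We prove by induction that update $k$ is well defined and that

$$|g|\le GE_{k+1}\quad\text{on }[t_{k-1},t_k).\tag{7}$$

Suppose this holds for updates $1,\dots,k$, where $k\ge0$.

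Each index is touched by at most $J$ first stages and $C_n$ second stages. If update $i$ touches index $j$, then $E_{i+1}\le2E_j$. Hence the current plan satisfies

$$|t_j-j|\le J\eta\le\frac1{20r},\qquad|c_j-(-1)^jE_j|\le\Big(2J\eta+\frac{C_n}L+\frac{C_n}\Gamma\Big)E_j\le\frac{E_j}2.\tag{8}$$

Let $\bar x,\bar y$ be the response to this plan, the initial state and the disturbance $g1_{[0,t_k)}$. It is the sum of the carrier, the deadbeat response and the $k$ corrections. Every correction $i$ active on $[k-1,k+2]$ has $E_{i+1}\le2E_{k+2}$. At any time, at most $J+4$ first stages and $C_n$ second stages contribute to $\bar y$. On $[t_k,t_{k+1}]$ we therefore have

$$|\bar y|\le\Big(\big(P_0+2(J+4)\eta\big)\pi^{-r}+\frac{C_n}L+\frac{C_n}\Gamma\Big)E_{k+2}\le(P_0+1)\pi^{-r}E_{k+2}.$$

With $L$ fixed, we also have $\|\bar x\|\le C_nE_{k+2}$ there.

Let $G_*$ be the essential supremum of $|g|$ on this interval. It is finite. The interval has length less than $2$, so $|y-\bar y|\le2^rG_*/r!$ and $\|x-\bar x\|\le C_nG_*$. By (3),

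$$G_*\le\gamma(P_0+1)\pi^{-r}E_{k+2}+\tfrac14G_*+C_n\epsilon(E_{k+2}+G_*).$$

For small $\epsilon$ this gives $G_*\le GE_{k+2}$, which is (7) for $k+1$. Moreover, (8) gives $|c_j|\ge E_{k+2}/4$ for $k+1<j\le k+1+J$. So Lemma 6 applies at update $k+1$, and the induction is complete.

The same bounds give $\|x(t)\|\le C_n\lambda^t$. Undoing the scaling proves exponential stability. ∎

*Proof of Theorem 1.* For the upper bound, apply Theorem 2 with $h'=h$. For the lower bound, apply Theorem 3 with $h'=h/(1-\frac1{10r})$. The inter-event times are then at least $h$, and $(h/h')^r\ge9/10$. The remaining case $r=1$, $q=2$ follows from $\rho_2\ge\rho_1$. For $y^{(r)}=u+py$ we have $\epsilon=0$ for every $h'$, so $h$ is unrestricted. ∎

## V. Example and comparisons

Consider $y^{(r)}=u+p(t)y$ with $|p|\le\rho$ and state $(y,\dots,y^{(r-1)})$. The bound of [1, Theorem 3] is obtained as the time that the solution of

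$$\dot w=(1+w)(L_1+L_2w),\qquad w(0)=0,$$

takes to reach the triggering threshold. Here $L_1=\max_\phi\|A+B\phi+BK\|\ge\rho$ and $L_2=\|BK\|$. Stability of $A+B\phi+BK$ at $p=\rho$ forces $L_2>\rho$. This time is therefore at most $1/\rho$, whatever the gain and threshold.

**Table I.** Minimum inter-event time for the example. The $o(1)$ terms tend to zero as $r\to\infty$, uniformly in $\rho$.

| Control mechanism | Minimum inter-event time |
|---|---|
| Static rule, as certified in [1] | at most $\rho^{-1}$ |
| Best fixed schedule | $(\pi/e+o(1))\,\rho^{-1/r}$ |
| Best event-triggered or self-triggered controller | $(\pi/\sqrt e+o(1))\,\rho^{-1/r}$ |

For $r\ge2$ the guarantee of [1] can thus be improved by an unbounded factor as $\rho\to\infty$. For plants with $r=1$, which include all those with $F>0$, no controller improves on the order $1/\rho$.

## VI. Conclusion

For single-input plants with time-varying matched uncertainty and small $h$, the largest tolerable uncertainty is $b^{-1}(\pi/(\sqrt e\,h))^r$, up to a polynomial in $r$. The exponential advantage over fixed schedules needs no monitoring between events. It comes from using the event times as a control input.

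The constants $\ell$ and $h_0$ have not been computed, so for small $r$ Theorem 1 gives only the order in $h$. The controller assumes exact measurements and timing, and its overshoot may be large. Whether a static gain can attain $\pi/\sqrt e$ is left open. Constant uncertain parameters, several inputs and average inter-event times are not treated.

## Appendix

*Proof of Lemma 1.* Each factor is at most $1+20/|z-p_k'|$, and a unit interval contains at most $C$ of the $p_k'$. Those within $1$ of $\operatorname{Re}z$ contribute at most $(21/\sigma)^C$. The others contribute at most $\exp(C\sum_{i\le N}1/i)$. ∎

*Proof of Lemma 2.* For $\sigma>\pi$ and times spaced at least $1$ apart, Ingham's inequality [12] states that

$$\int_{-\sigma}^{\sigma}\Big|\sum_kb_ke^{-i\omega t_k}\Big|^2d\omega\ge\frac{4\sigma}\pi\Big(1-\frac{\pi^2}{\sigma^2}\Big)\sum_k|b_k|^2.$$

Take $\sigma=\pi+a$ and fix $j$. By duality there is $f_0$ with spectrum in $[-\sigma,\sigma]$, with $f_0(t_k)=\delta_{jk}$ and $\|f_0\|_2\lesssim1$.

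Fix a Schwartz function $\psi$ with $\psi(0)=1$ and spectrum in $[-1,1]$. Then $f(t)=f_0(t)\psi(a(t-t_j))$ is a Schwartz function with $\|f\|_1\lesssim1$ and spectrum in $[-\pi-2a,\pi+2a]$. Bernstein's inequality in $L^1$ gives $\|(a-D)^kf\|_1\le(\pi+3a)^k\|f\|_1$. Now test the identity

$$\sum_kc_ke^{-at_k}\delta_{t_k}=(D+a)^{r+1}(e^{-at}y)-(D+a)(e^{-at}g)$$

against $f$, and use $(\pi+3a)^{r+1}\le C\pi^r$. ∎

*Proof of Lemma 3.* Add atoms of mass zero until each $[j,j+1)$, $1\le j<r^3$, has exactly $q$. Translate $\tau$ to $0$ and list the other atoms as $p_1<\dots<p_N$. Then $N\lesssim1$ and $|p_k-k/q|\le10$. Put

$$\Pi(z)=\prod_{k=1}^N(z-p_k)\Big/\prod_{k=1}^{N+2}(z-k/q).$$

By Lemma 1, $|\Pi(0)|\gtrsim1$. The same lemma and the two extra poles give $\int|\Pi|\,|dz|\lesssim1$ on every horizontal line of height at least $1$. If $R$ is the Cauchy transform of $\mu$, then

$$R(z)\Pi(z)=\sum_{k=0}^{N+2}\frac{b_k}{z-k/q},\qquad b_k\in\mathbb R,\qquad b_0=\mu(\{0\})\Pi(0).$$

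Fix $\omega_0\in(0,q\pi]$. Since $\log\Omega$ is concave and nondecreasing, there is $s\ge0$ with $\Omega(\omega)^r\le\Omega(\omega_0)^re^{s(\omega-\omega_0)}$ for all $\omega\ge0$. By (4),

$$|R(z)|\lesssim\Omega(\omega_0)^re^{-s\omega_0}\qquad(\operatorname{Im}z=s+1).$$

Integrate $e^{-i\omega_0z}R\Pi$ along this line and close the contour downward. This gives

$$\Big|\sum_kb_ke^{-i\omega_0k/q}\Big|\lesssim\Omega(\omega_0)^r.$$

Jensen's inequality for the real polynomial $\sum_kb_k\xi^k$ now yields

$$|b_0|\lesssim\exp\Big(\frac r{q\pi}\int_0^{q\pi}\log\Omega\,d\omega\Big)\lesssim\kappa_q^r.$$

The last step uses (1) and $\int_0^{q\pi}\log(1+2a/\min(\omega,\pi))\,d\omega\le Ca\log2r$. ∎

*Proof of Lemma 4.* It suffices to exclude $\gamma=(10r)^r$. Take $x(0)=(0,\dots,0,1)$. Let $U$ and $X$ be the suprema of $e^{-t}|u|$ and $e^{-t}\|x\|$ over all trajectories and all $t\ge0$. For $s\in[5r,10r]$ put

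$$z_s=\sum_{i<r}s^{r-1-i}y^{(i)}.$$

From any time $t$ of any trajectory, continue with $d=s^ry$, clipped. Then $|\dot z_s-sz_s-u|\le(\gamma+1)\epsilon\|x\|$. Since $z_s$ stays bounded,

$$\Big|z_s(t)+\int_t^\infty e^{-s(t'-t)}u(t')\,dt'\Big|\le C_n\epsilon Xe^t.\tag{9}$$

Thus $|z_s(t)|\le(U+C_n\epsilon X)e^t$ for every such $s$. This bounds the coefficients $y^{(i)}(t)$ of the polynomial $s\mapsto z_s(t)$. Integration bounds the remaining coordinates. For small $\epsilon$ we obtain $1\le X\le C_nU$.

At $t=t_k$, the input stays equal to $u_k$ for a unit of time. So (9) gives

$$|sz_s(t_k)+u_k|\le(4e^{1-5r}+C_n\epsilon)Ue^{t_k}.$$

The expression inside the modulus is a polynomial in $s$ of degree at most $r$, with value $u_k$ at $s=0$. By Chebyshev's extremal inequality, $|u_k|$ is at most $6^r$ times its maximum modulus on $[5r,10r]$. Since $U$ is the supremum of $e^{-t_k}|u_k|$,

$$U\le6^r(4e^{1-5r}+C_n\epsilon)U<U$$

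for small $\epsilon$. This is a contradiction. ∎

*Proof of Lemma 5.* For even $N>r$, put

$$Y(t)=\sum_{j=0}^N(-1)^j\binom Nj\frac{(t-j)_+^r}{r!}.$$

It is supported in $[0,N]$, and its Laplace transform is the entire function $(1-e^{-s})^N/s^{r+1}$. For $s=\beta+i\omega$, let

$$Q(s)=\frac{|1-e^{-s}|}{1+e^{-\beta}},\qquad\text{so that}\quad Q(s)^2=1-\frac{\cos^2(\omega/2)}{\cosh^2(\beta/2)}.$$

On the disc $|s|\le\pi-a$ we have $Q\le C|s|$ and $Q\le1-1/(Cr^2)$. We can therefore choose $N\le Cr^3$ so that $Q^N|s|^{-r-1}\le\pi^{-r}$ on that disc. On the rest of any vertical line, $Q\le1$ and $\int|s|^{-r-1}d\omega\le C\pi^{-r}$. Laplace inversion gives, for $t\in[0,N]$,

$$|Y(t)|\le C\pi^{-r}\inf_{\beta\in\mathbb R}e^{\beta t}(1+e^{-\beta})^N=C\pi^{-r}e^{NH(t/N)},$$

where $H$ is the binary entropy in natural units. The function $H(t/N)$ is monotone between consecutive integers, and $e^{NH(j/N)}\le(N+1)\binom Nj$. Hence, for every integer $j$,

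$$|Y(t)|\lesssim\pi^{-r}\Big[\binom Nj+\binom N{j+1}\Big]\qquad(j\le t\le j+1).\tag{10}$$

Define $E_j$ and $e_k\ge0$ by

$$\sum_jE_j\xi^j=\frac{(1+\xi)^{N+n}}{1-\lambda\xi}=(1+\xi)^N\sum_ke_k\xi^k.$$

The bounds on $E_j$ follow from $E_0=1$ and $E_{j+1}=\lambda E_j+\binom{N+n}{j+1}$.

The carrier output is $\sum_k(-1)^ke_kY(t-k)$. By (10), its modulus on $[j,j+1]$ is $\lesssim\pi^{-r}(E_j+E_{j+1})$, and $E_j\le2E_{j+1}$.

The carrier state is $\sum_k(-\lambda)^kZ(t-k)$, where $Z$ is the response to the jumps $(-1)^j\binom{N+n}j$. These jumps annihilate polynomials of degree at most $n$, so $Z$ has compact support. This gives $\|x(t)\|\le C_n\lambda^t$. ∎

*Proof of Lemma 6.*

*Step 1: a filter.* The function $f(\theta)=\min(q|\theta|,\pi)^2/|1-e^{i\theta}|^2$, $|\theta|\le\pi$, extends to an even, positive, Lipschitz periodic function. Jackson's theorem gives an even trigonometric polynomial of degree $O(r)$ lying between $(1-\frac1{2r})f$ and $f$. By the Fejér–Riesz theorem it equals $|p(e^{i\theta})|^2$, where $p$ is a real polynomial without zeros in the unit disc. Padding with zeros if needed, write

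$$\big((1-\xi)p(\xi)\big)^{r+2}=\sum_{k=0}^{qJ}w_k\xi^k,\qquad J\lesssim1.$$

By construction, and by Jensen's formula with (1),

$$\Big|\sum_kw_ke^{-i\omega k/q}\Big|\le\min(|\omega|,\pi)^{r+2},\qquad|w_k|\le\pi^{r+2},\qquad|w_0|\gtrsim\kappa_q^r.\tag{11}$$

*Step 2: the linearized correction.* Let $|t_j-j|\le1/5$ and $\tau\in[-2,1/4]$. Define

$$R_0(z)=\sum_{k=0}^{qJ}\frac{w_k}{z-\tau-k/q},\qquad\Pi(z)=\frac{\prod_{k=1}^{qJ}(z-\tau-k/q)}{\prod_{j=1}^J(z-t_j)^q},\qquad R=\frac{R_0\Pi}{w_0\Pi(\tau)}.$$

Lemma 1 gives $|\Pi(\tau)|\gtrsim1$. The function $R$ has a simple pole of residue $1$ at $\tau$. Its other poles are at the $t_j$ and have order at most $q$. So $R$ is the Cauchy transform of

$$\mu_\tau=\delta_\tau+\sum_{j=1}^J(\alpha_j\delta_{t_j}+\beta_j\delta'_{t_j}).$$

The coefficients are real and smooth in $\tau,t_1,\dots,t_J$, and $\beta_j=0$ if $q=1$.

The filter has a zero of order $r+2$ at $\xi=1$, so $R(z)=O(|z|^{-r-3})$. Hence $\mu_\tau$ annihilates polynomials of degree at most $r+1$. Consequently $y_\tau=I^{r+1}\mu_\tau$ is supported in $[-2,J+1]$ and has integral zero.

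One of the circles of radius $1/20$ and $3/20$ about $t_j$ stays at distance at least $1/20$ from all points $\tau+k/q$ and $t_i$. Cauchy's formula on that circle, with Lemma 1 and (11), gives

$$|\alpha_j|+|\beta_j|\lesssim(\pi/\kappa_q)^r.\tag{12}$$

If $t$ is not a pole, $y_\tau(t)$ is the sum of the residues of $R(z)(t-z)^r/r!$ to the left of $t$. Integrating along $\operatorname{Re}z=t$ gives

$$|y_\tau(t)|\le\frac1{\pi\,r!}\int_0^\infty|R(t+is)|\,s^r\,ds.$$

For $s\ge1$, Lemma 1, (4) and (11) give $|R(t+is)|\lesssim\kappa_q^{-r}(r+2)!\,s^{-r-3}$. For $s\le1$, partial fractions and (12) give $|R(t+is)|\lesssim(\pi/\kappa_q)^rs^{-q}$. Since $r\ge q$ and $\pi^r/r!$ is bounded,

$$|y_\tau|\lesssim\kappa_q^{-r}.\tag{13}$$

*Step 3: the exact first stage.* Let $\bar g$ be the orthogonal projection of $g$ in $L^2[-2,1/4]$ onto polynomials of degree at most $\min(r,n-1)$, extended by zero. The Legendre expansion and Markov's inequality show that its supremum norm and total variation are $\lesssim G$. The function $I^r(g-\bar g)$ is supported in $[-2,1/4]$ and has size $\lesssim3^rG/r!\lesssim\kappa_q^{-r}G$. If $m\ge1$, its integral is zero.

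Starting from the given plan, solve, for $0\le\theta\le1$ and $j\le J$,

$$\frac{dc_j}{d\theta}=\int\alpha_j\,d\bar g(\tau),\qquad\frac{dt_j}{d\theta}=-\frac1{c_j}\int\beta_j\,d\bar g(\tau).$$

Here $\alpha_j,\beta_j$ are evaluated at the current times, and the measure $d\bar g$ includes the endpoint jumps. In the region $|t_j-j|<1/5$, $|c_j|>1/8$, this vector field is smooth. By (12), its components are at most $\eta$ for a suitable $P\lesssim1$. Since $\eta\le1/20$, the solution stays in the region up to $\theta=1$.

Differentiation gives

$$\frac\partial{\partial\theta}\Big[\sum_{j\le J}c_j\frac{(t-t_j)_+^r}{r!}+\theta I^r\bar g(t)\Big]=\int y_\tau(t)\,d\bar g(\tau).$$

So $g$ and the change of plan together change $y$ by

$$\Delta y=I^r(g-\bar g)+\int_0^1\!\!\int y_\tau\,d\bar g(\tau)\,d\theta.$$

This function is supported in $[-2,J+1]$ and has integral zero if $m\ge1$. By (13) it is $\lesssim\kappa_q^{-r}G$ in modulus. Enlarging $P$ if necessary proves (a).

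*Step 4: the remaining coordinates.* If $m=0$, no second stage is needed. Otherwise, for $0\le i<m$, let $S_i$ be the B-spline of degree $r$ and integral one with the updated knots $t_{iL+1},\dots,t_{iL+r+2}$. Its size and the jumps of $S_i^{(r)}$ are at most $C_n$. Choose $b_i$ so that

$$\sum_{i<m}b_i\int(t/L)^kS_i\,dt=-\int(t/L)^k\Delta y\,dt\qquad(0\le k<m).$$

As $L\to\infty$, the matrix tends uniformly to the invertible Vandermonde matrix $(i^k)$. The right side vanishes for $k=0$ and is at most $C_n/L$ in modulus for $k\ge1$. Hence $|b_i|\le C_n/L$.

Adding $\sum_ib_iS_i^{(r)}$ to the input gives (b). The total change of $y$ now has $m$ vanishing moments, so the change of $x$ is supported in an interval $[-2,T(n,L)]$. It is bounded in terms of $n$ and $L$, because the input that drives it is.

Finally, $\bar g$ and the first $m$ moments of $I^r(g-\bar g)$ depend only on the first $n$ moments of $g$. So the new plan depends on $g$ only through those moments. ∎
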